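# Bayes Consistency and Near-Minimax Rates for Optimal Transport Label Propagation under Target Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Label propagation classifies a target sample by letting labeled source points vote through an optimal transport coupling. Under target shift the sources are first reweighted class by class, as in the JCPOT method of Redko et al. (2019), so the voting weights depend on the labels that they average. We control this dependence with a dimension-free inequality that holds simultaneously for all diagonal scalings of a positive matrix.

Suppose that the class distributions are linearly independent and that all class proportions are bounded below. We prove that JCPOT with label propagation is Bayes consistent in every bounded separable metric space, for a regularization that can be selected without target labels. For Lipschitz posteriors on a bounded subset of $\mathbb R^d$, $d\ge2$, with $n$ points per domain, its excess risk is $O(n^{-1/(d+2)}\log^{3/2}n)$. For a bounded number of sources this is minimax up to the logarithm. Finally, we construct a Euclidean problem on which the unregularized method is inconsistent however many sources are averaged, although pooling a growing number of the same sources is consistent.

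## 1 INTRODUCTION

Target shift is the form of domain adaptation in which the class distributions are shared by all domains and only the class proportions change. A common remedy is to estimate the new proportions and correct a classifier trained on the sources (Saerens et al., 2002; Lipton et al., 2018). Minimax rates for the problem are studied by Maity et al. (2022).

Redko et al. (2019) proposed a different remedy, built on optimal transport (OT) adaptation (Courty et al., 2017). Their JCPOT method reweights the classes of each source to minimize the cost of transport to the target. Each target point then takes the label from which it receives the most mass. This label propagation rule performed best in their experiments, and they interpreted its average over sources as a form of boosting. Transferring labels through a reweighted coupling remains useful in practice, for instance on single-cell data (Khodabandeh Yalabadi et al., 2026).

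To our knowledge, it has not been shown that this classifier reaches the Bayes risk. Redko et al. (2019) analyze population quantities, and Bigot et al. (2022) bound the excess transport cost of the estimated proportions. Two results come closer.

- Rigollet and Stromme (2022) study label transfer at a fixed regularization $\varepsilon$. Their benchmark is defined by the regularized population coupling, and their constants are exponential in $1/\varepsilon$.
- Stromme (2023, Theorem 7 and the following remark) estimates conditional expectations under that coupling with squared error $O(\varepsilon^{-1}(\varepsilon^{-d}/n)^{1/2})$ in $\mathbb R^d$. Balancing this against a smoothing bias of order $\sqrt\varepsilon$ gives the rate $n^{-1/(2d+8)}$.

Both use uniform weights, so that the coupling does not depend on the labels. The classical theory of local averaging (Stone, 1977) relies on the same property. Under target shift it fails, since changing one label changes a marginal and hence the whole coupling.

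In this paper, we show that the effect of this dependence is governed by one observable number, the degrees of freedom of the coupling. For linearly independent classes with proportions bounded below, we obtain the following results.

1. The excess risk is bounded in terms of the mean transport distance and the degrees of freedom, with no explicit dependence on the dimension or on $\varepsilon$ (Proposition 3).
2. Suitably regularized JCPOT is Bayes consistent in every bounded separable metric space (Proposition 4).
3. For Lipschitz posteriors in dimension $d\ge2$, it attains the rate $n^{-1/(d+2)}$ up to logarithms, with no assumption on densities. This rate is optimal for a bounded number of sources (Propositions 5 and 6).
4. Averaging over sources cannot replace regularization (Proposition 7).

The second property fails for the $k$-nearest neighbor rule, even without shift (Cérou and Guyader, 2006). Rules that have it without shift were designed by Hanneke et al. (2021) and Györfi and Weiss (2021). Here it comes from the marginal constraint, which limits how much any source point is used. Blanchard (2022) exploits a related cap in online learning.

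Section 2 states two results on scaled matrices, and Section 3 derives the risk bound under target shift. Section 4 applies it to JCPOT. All proofs are in the Supplementary Material.

## 2 OPTIMAL TRANSPORT AND MATRIX SCALINGS

### 2.1 Basics and Notations

Let $(\Omega,\rho)$ be a separable metric space with $\rho\le1$. Any metric can be truncated at $1$ without changing the Borel sets. We write $\mathcal N(\delta)$ for the least number of sets of diameter at most $\delta$ that cover $\Omega$. Subsets of $\mathbb R^d$ carry the Euclidean metric. The letter $A$ denotes constants that may change from line to line.

Consider source points $x_1,\dots,x_N$ with a probability vector $a$, and target points $z_1,\dots,z_m$ with weights $b_j=1/m$. The set of couplings of $a$ and $b$ is $\Pi(a,b)$. For a cost matrix $\mathbf C$ and $\varepsilon>0$, entropic OT (Cuturi, 2013) minimizes
$$\langle\gamma,\mathbf C\rangle+\varepsilon\sum_{i,j}\gamma_{ij}\log\gamma_{ij}$$
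over $\Pi(a,b)$. The minimizer is a *scaling* of $\zeta=\exp(-\mathbf C/\varepsilon)$, meaning that $\gamma_{ij}=u_i\zeta_{ij}v_j$ with $u_i\ge0$ and $v_j>0$.

### 2.2 Degrees of Freedom

With the convention $0/0=0$, define
$$\operatorname{df}(\gamma)=\sum_{i,j}\frac{\gamma_{ij}^2}{a_ib_j}\ \ge1 .$$
If $\gamma$ consists of $M$ disjoint blocks and is a product on each, then $\operatorname{df}(\gamma)=M$. Thus $\operatorname{df}$ plays the role of the number of cells of a histogram.

**Proposition 1.** *Every $\gamma\in\Pi(a,b)$ satisfies $\operatorname{df}(\gamma)\le m$. If $\gamma$ is a scaling of $\exp(-\mathbf C/\varepsilon)$, then:*

*(a) $\operatorname{df}(\gamma)\le e^{2/\varepsilon}$ when $0\le\mathbf C\le1$;*

*(b) $\operatorname{df}(\gamma)\le e^2\mathcal N(\varepsilon)$ when $\mathbf C_{ij}=\rho(x_i,z_j)$;*

*(c) $\operatorname{df}(\gamma)\le e^{1/2}(1+2R\sqrt{d/\varepsilon})^d$ when $\mathbf C_{ij}=|x_i-z_j|^2$ and each sample has diameter at most $R$ in $\mathbb R^d$.*

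Bounds of types (a) and (b) appear in Rigollet and Stromme (2022) and Stromme (2023). Part (c) lowers the exponent from $d$ to $d/2$ for the squared cost.

### 2.3 Scalings and Label Noise

Set
$$\omega(u)=\sqrt u\,\bigl(3+\log(1/u)\bigr)^{3/2}\qquad(0<u\le1),$$
with $\omega(0)=0$ and $\omega(u)=\omega(1)$ for $u\ge1$. This function is continuous, nondecreasing and concave.

For a positive $N\times m$ matrix $\zeta$, let $\mathcal P(\zeta)$ be the set of its row-stochastic scalings,
$$p_{ij}=\frac{\zeta_{ij}v_j}{\sum_l\zeta_{il}v_l},\qquad v\in(0,\infty)^m .$$
Put $D(p)=\frac mN\sum_{i,j}p_{ij}^2\ge1$.

**Proposition 2.** *Let $\zeta$ be any positive $N\times m$ matrix, and let $\xi_1,\dots,\xi_N$ be independent centered variables in $[-1,1]$. For every $u>0$, with probability at least $1-e^{-u}$,*
$$\frac1N\sum_{j=1}^m\Bigl|\sum_{i=1}^N\xi_ip_{ij}\Bigr|\le A\,\omega\Bigl(\frac{D(p)}N\Bigr)+\sqrt{\frac{2u}N}\qquad\text{for all }p\in\mathcal P(\zeta).$$
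*The constant $A$ is universal.*

The $m$ scaling parameters may be chosen after seeing the noise, and $m$ may be far larger than $N$. Even so, up to the logarithm in $\omega$, the bound is the value $\sqrt{D/N}$ that a fixed histogram with $D$ equal cells gives for random signs.

## 3 LABEL PROPAGATION UNDER THE TARGET SHIFT

Let $P_1,\dots,P_C$ be the class distributions on $\Omega$, with $C\ge2$. The target points $z_1,\dots,z_m$ are i.i.d. from $P_T=\sum_c\pi_cP_c$, where $\pi$ is an unknown point of the simplex $\Delta_C$. The target posterior $\eta:\Omega\to\Delta_C$ is defined by $\pi_cP_c=\eta_cP_T$.

There are $K$ sources. Source $k$ has $N_k$ points $x^{(k)}_i$ with labels $y^{(k)}_i$, of which $N_{k,c}$ equal $c$. We condition on the source labels. The source points are then independent of each other and of the target, and a point labeled $c$ has law $P_c$. In particular, several sources pooled together form a valid single source. Write $N=\min_kN_k$.

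We make two assumptions throughout.

**(A1)** For some $\kappa>0$, we have $\pi_c\ge\kappa$ and $N_{k,c}\ge\kappa N_k$ for all $k,c$.

**(A2)** The measures $P_1,\dots,P_C$ are linearly independent.

Without (A2), $P_T$ does not determine $\pi$. It is not enough that no class be a mixture of the others, as is assumed in Redko et al. (2019, Proposition 3). The uniform laws on $\{1,2\},\{3,4\},\{1,3\},\{2,4\}$ have that property, yet $P_1+P_2=P_3+P_4$.

Bounded Lipschitz functions separate signed measures. Hence (A2) provides such functions $\psi_c$ with $\int\psi_c\,dP_{c'}=\mathbf 1\{c=c'\}$. Let $B$ bound their sup norms and Lipschitz constants.

Fix weights $\lambda_k>0$ summing to one. Given $h\in\Delta_C$, let $a^{(k)}(h)$ assign mass $h_c/N_{k,c}$ to each point of class $c$ in source $k$. Couplings $\gamma^{(k)}\in\Pi(a^{(k)}(h),b)$ produce the votes
$$L_{cj}=m\sum_k\lambda_k\sum_{i:\,y_i^{(k)}=c}\gamma^{(k)}_{ij}.$$
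Label propagation predicts $\hat y_j\in\arg\max_cL_{cj}$. Its excess risk on the target sample and the error of its votes are
$$\mathcal R=\mathbb E\,\frac1m\sum_j\bigl(\max_c\eta_c(z_j)-\eta_{\hat y_j}(z_j)\bigr),\qquad 
\mathrm{Err}=\mathbb E\,\frac1m\sum_j\|L_{\cdot j}-\eta(z_j)\|_1 .$$
Since $\hat y_j$ maximizes $L_{\cdot j}$, we have $\mathcal R\le\mathrm{Err}$. Define
$$\tau=\sum_k\lambda_k\sum_{i,j}\gamma^{(k)}_{ij}\rho(x_i^{(k)},z_j),\qquad 
S=\tau+\sum_k\lambda_k\,\omega\Bigl(\frac{\operatorname{df}(\gamma^{(k)})}{N_k}\Bigr).$$
Neither quantity involves target labels.

**Proposition 3.** *Assume (A1) and (A2). Let $h$ and $\gamma^{(k)}\in\Pi(a^{(k)}(h),b)$ be arbitrary measurable functions of the data. Then*
$$\mathbb E\|h-\pi\|_1\le A\Bigl(\mathbb E\tau+\sum_k\lambda_kN_k^{-1/2}+m^{-1/2}\Bigr).\tag{1}$$
*Suppose further that each $\gamma^{(k)}$ is a scaling of $\exp(-\mathbf C^{(k)}/\varepsilon)$. Here $\mathbf C^{(k)}_{ij}$ is a fixed measurable function of $(x_i^{(k)},z_j)$, and $\varepsilon$ may be selected, using the data, from a fixed set of at most $N$ positive numbers. Then, for every $\ell$-Lipschitz map $\varphi:\Omega\to(\Delta_C,\|\cdot\|_1)$,*
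$$\mathcal R\le\mathrm{Err}\le(A+\ell)\,\mathbb ES+\frac A{\sqrt m}+2\int\|\eta-\varphi\|_1\,dP_T.\tag{2}$$
*The constant $A$ depends only on $\kappa$ and $B$.*

## 4 GUARANTEES FOR JCPOT

### 4.1 The Estimator

Let $\mathbf C^{(k)}_{ij}=\rho(x_i^{(k)},z_j)^q$ with $q\in\{1,2\}$. By JCPOT we mean the exact solution of
$$\min_{h\in\Delta_C}\ \min_{\gamma^{(k)}\in\Pi(a^{(k)}(h),b)}\ \sum_k\lambda_k\Bigl(\langle\gamma^{(k)},\mathbf C^{(k)}\rangle+\varepsilon\sum_{i,j}\gamma^{(k)}_{ij}\log\gamma^{(k)}_{ij}\Bigr).\tag{3}$$
For $q=2$ this is the problem posed by Redko et al. (2019).

For $\varepsilon>0$, the objective is strictly convex on a polytope, so the solution is unique. As $\varepsilon\downarrow0$ it converges to the solution of the linear program with the largest weighted entropy, which we take as the definition for $\varepsilon=0$. The votes and $S$ are bounded continuous functions of the couplings, so (2) also holds for this limit.

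The *self-tuned* version of JCPOT chooses $\varepsilon$ in $\{2^{-l}:l=0,\dots,\lfloor\log_2N\rfloor\}$ by minimizing $S$.

### 4.2 Consistency in Metric Spaces

**Proposition 4.** *Fix $\Omega$, the class distributions and $\pi$, and assume (A1) and (A2) with a fixed $\kappa$. Let $m,N\to\infty$, with $K$ and $\lambda$ varying arbitrarily. Let $\varepsilon\ge0$ be deterministic with $\varepsilon\to0$.*

*(a) We have $\mathbb E\|h-\pi\|_1\to0$. The rule that draws the label of $z_j$ from $L_{\cdot j}$ has limiting risk $1-\int\|\eta\|_2^2\,dP_T$, which is at most twice the Bayes risk.*

*(b) If $\sum_k\lambda_k\mathbb E\operatorname{df}(\gamma^{(k)})/N_k\to0$, then $\mathrm{Err}\to0$ and $\mathcal R\to0$. This condition holds in each of the following cases:*

- *$\varepsilon\ge3/\log N$;*
- *$m/N\to0$, even if $\varepsilon=0$;*
- *$\Omega\subset\mathbb R^d$, $q=2$ and $N\varepsilon^{d/2}\to\infty$.*

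*(c) The self-tuned version also satisfies $\mathrm{Err}\to0$ and $\mathcal R\to0$.*

No regularity of $\eta$ is required. The limit in (a) is the nearest neighbor risk of Cover and Hart (1967). The Euclidean condition in (b) is the classical one for kernel rules with bandwidth $\sqrt\varepsilon$.

### 4.3 Rates of Convergence

**Proposition 5.** *Assume (A1) and (A2), and let $\eta$ be $\ell$-Lipschitz. Put $n=\min(m,N)\ge2$ and $\delta=n^{-1/(d+2)}$, and fix $\varepsilon\in[\delta^q,2\delta^q]$. Then*
$$\mathcal R\le\mathrm{Err}\le A\,n^{-1/(d+2)}\log^{3/2}n$$
*in each of the following settings.*

*(a) $q=1$, and $\mathcal N(r)\le(R/r)^d$ for all $0<r\le1$.*

*(b) $q=2$, and $\Omega\subset\mathbb R^d$ with $d\ge2$.*

*(c) As in (b), but $h$ is fixed at the true $\pi$, and source $k$ is observed only through an unknown deformation $\nabla\phi_k$. The cost is $|\nabla\phi_k(x_i^{(k)})-z_j|^2$, where $\phi_k\in C^2(\mathbb R^d)$ and $H^{-1}I\preceq\nabla^2\phi_k\preceq HI$.*

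*The constant depends only on $\kappa,B,\ell,d$, and on $R$ or $H$. In (a) and (b), the self-tuned version satisfies the same bound.*

In (a), the self-tuned rule needs no knowledge of the covering dimension. Part (c) treats the shift by a transport map that motivates Courty et al. (2017). When the proportions are known, such a shift does not affect the rate.

**Proposition 6.** *Let $\Omega$ be a cube of diameter one in $\mathbb R^d$, let $C=2$, and fix any sample sizes. There is a finite family of problems with $\pi=(\frac12,\frac12)$, satisfying (A2) and having $\ell$-Lipschitz posteriors, such that every method has*
$$\mathcal R\ge A^{-1}\Bigl(\sum_kN_k\Bigr)^{-1/(d+2)}$$
*on some member. The constants $A,B,\ell$ depend only on $d$.*

Proposition 5 is therefore optimal up to the logarithm when there are boundedly many sources of comparable size and $m\ge N$. For any $K$, it is optimal in the same sense for the pooled source if $m\ge\sum_kN_k$.

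### 4.4 The Number of Sources

Each source casts one vote per target point. The analogy with boosting suggests that many sources could remove the noise even when each coupling has many degrees of freedom. This is false.

**Proposition 7.** *There is a two-class problem on a compact subset of some $\mathbb R^d$, satisfying (A1) and (A2) and having a Lipschitz posterior, with the following property. Take $q=2$ and $\varepsilon=0$. Along a sequence of sample sizes $m\to\infty$, all sources have the same fixed class frequencies and a common size between $m$ and $2m$, and JCPOT satisfies*
$$\mathcal R\ge1/30\qquad\text{for every }K\text{ and every }\lambda .$$
*If the same sources are pooled and $K\to\infty$, then $\mathcal R\to0$.*

The cause is the reweighting. A class that is rare in the sources is represented by a few heavy points. Some target points are then served preferentially by the many light points of the other class, and this happens in every source at once. The example also shows that the extra condition in Proposition 4(b) cannot be dropped.

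## 5 CONCLUSIONS

For linearly independent classes with proportions bounded below, label propagation through entropic couplings is Bayes consistent when the transport distance vanishes and the degrees of freedom are small relative to each source. Both quantities are observable, so the regularization can be tuned without target labels. For Lipschitz posteriors and boundedly many sources, the resulting rate is nearly minimax. Adding sources does not replace regularization.

Three questions remain open. We do not know whether the logarithm in Proposition 2 is needed. We have not obtained faster rates under a margin condition. The dimension in Proposition 7 is a very large constant, and the smallest dimension in which this failure occurs is unknown.

## SUPPLEMENTARY MATERIAL

### A Proof of Proposition 1

The bound $\operatorname{df}(\gamma)\le m$ follows from $\gamma_{ij}\le a_i$.

Suppose that the pairs $(i,j)$ are split into $M$ groups, and that any two pairs $(i,j)$, $(i',j')$ in one group satisfy
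$$\mathbf C_{ij'}+\mathbf C_{i'j}-\mathbf C_{ij}-\mathbf C_{i'j'}\le\Delta .$$
The scaling form gives $\gamma_{ij}\gamma_{i'j'}\le e^{\Delta/\varepsilon}\gamma_{ij'}\gamma_{i'j}$. Summing over $(i',j')$ in the group $G$ of $(i,j)$ yields
$$\gamma_{ij}\,\gamma(G)\le e^{\Delta/\varepsilon}a_ib_j.$$
Each group therefore contributes at most $e^{\Delta/\varepsilon}$ to $\operatorname{df}(\gamma)$, and $\operatorname{df}(\gamma)\le Me^{\Delta/\varepsilon}$.

For (a), use one group and $\Delta=2$. For (b), group the pairs by the cell of $x_i$ in a partition into $\mathcal N(\varepsilon)$ sets of diameter at most $\varepsilon$, so that $\Delta=2\varepsilon$.

For (c) we use Minty's change of variables, as Carlier et al. (2023) do for the entropic cost. Group the pairs by the cube of side $\sqrt{\varepsilon/d}$ containing $x_i+z_j$. At most $(1+2R\sqrt{d/\varepsilon})^d$ cubes are needed. Within a group, the cross difference equals
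$$2(x_i-x_{i'})\cdot(z_j-z_{j'})\le\tfrac12\bigl|(x_i+z_j)-(x_{i'}+z_{j'})\bigr|^2\le\varepsilon/2.\qquad\blacksquare$$

### B Proof of Proposition 2

We approximate a scaling by sampling its columns and chain over the sample size. This is a self-normalized form of Maurey's empirical method (see Rudelson and Vershynin, 2008). Each level is handled by an offset bound, as in Liang et al. (2015).

On $\mathbb R^N$ write $\langle f,g\rangle=\frac1N\sum_if_ig_i$, with norm $\|\cdot\|$. For $p\in\mathcal P(\zeta)$ and $s\in[-1,1]^m$, put $F_i=\sum_js_jp_{ij}$. The quantity to be bounded is $\sup_s\langle\xi,F\rangle$. Fix an integer $1\le D\le N$ and set
$$W_D=\sup_{s,\ p:\,D(p)\le D}\langle\xi,F\rangle,\qquad\Lambda=\log(eN/D),\qquad\delta=D/N.$$

**Step 1: sampling the columns.** Let $J_1,J_2,\dots$ be i.i.d. uniform on $\{1,\dots,m\}$ and independent of $\xi$. The same sequence is used for all $(p,s)$. Define
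$$F^t_i=\frac{\sum_{l\le t}s_{J_l}p_{iJ_l}}{\sum_{l\le t}p_{iJ_l}}=\frac{\sum_{l\le t}s_{J_l}v_{J_l}\zeta_{iJ_l}}{\sum_{l\le t}v_{J_l}\zeta_{iJ_l}}\in[-1,1].$$
We use the standard importance sampling estimate (Agapiou et al., 2017). Write $F^t_i=X/Y$, where
$$X=\frac mt\sum_{l\le t}s_{J_l}p_{iJ_l},\qquad Y=\frac mt\sum_{l\le t}p_{iJ_l}.$$
Their means are $F_i$ and $1$, and both variances are at most $\frac mt\sum_jp_{ij}^2$. Since $|F_i^t|\le1$, we have $|F_i^t-F_i|\le|Y-1|+|X-F_i|$. Hence, whenever $D(p)\le D$,
$$\mathbb E_J\|F^t-F\|^2\le4D/t.\tag{4}$$

Let $t_r=2^rD$ for $r=0,\dots,r_*$, where $r_*$ is the first index with $t_{r_*}\ge N$. Then $t_r\le2N$ and $r_*+1\le2\Lambda$. Put $g_0=F^{t_0}$ and $g_r=F^{t_r}-F^{t_{r-1}}$ for $r\ge1$. By (4) and $\|g_0\|\le1$,
$$\mathbb E_J\|g_r\|^2\le24D/t_r.\tag{5}$$

**Step 2: covering numbers.** Fix $J$. The inequality $F_i^t>w$ is equivalent to
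$$\sum_{l\le t}(s_{J_l}v_{J_l})\,\zeta_{iJ_l}-\sum_{l\le t}v_{J_l}\,w\,\zeta_{iJ_l}>0.$$
As a function of $(i,w)$, the left side lies in a fixed vector space of dimension at most $2t$. So the class of all $F^t$ has pseudo-dimension at most $2t$.

By Haussler (1995), a $[0,1]$-valued class of pseudo-dimension $V$ has, under any probability measure, an $L^1$ cover of radius $\alpha\le1$ and size at most $e(V+1)(2e/\alpha)^V$. For $[-1,1]$-valued vectors, the squared $L^2$ distance is at most twice the $L^1$ distance. It follows that the set $\mathcal G_r$ of all possible $g_r$ has a $\delta$-net $\mathcal G_r'$ for $\|\cdot\|$ with
$$\log|\mathcal G'_r|\le At_r\Lambda.$$

**Step 3: one level.** For $\theta>0$ and fixed $g'$, Hoeffding's lemma gives
$$\mathbb E_\xi\exp\bigl(\theta N(\langle\xi,g'\rangle-\tfrac\theta2\|g'\|^2)\bigr)\le1.$$
The expected maximum of $\langle\xi,g'\rangle-\frac\theta2\|g'\|^2$ over $\mathcal G_r'$ is therefore at most $\log|\mathcal G'_r|/(\theta N)$. If $\|g-g'\|\le\delta$, then $\langle\xi,g-g'\rangle\le\delta$ and $\|g\|^2\ge\frac12\|g'\|^2-\delta^2$. Thus
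$$\mathbb E_\xi\sup_{g\in\mathcal G_r}\bigl(\langle\xi,g\rangle-\theta\|g\|^2\bigr)\le\frac{At_r\Lambda}{\theta N}+\delta+\theta\delta^2.\tag{6}$$

**Step 4: summing the levels.** Take $\theta_r=t_r\sqrt{\Lambda/(DN)}$. Fix $\xi$ and $(p,s)$ with $D(p)\le D$. Average the identity $F=\sum_rg_r+(F-F^{t_{r_*}})$ over $J$. By (4) and (5),
$$\langle\xi,F\rangle\le\sum_{r=0}^{r_*}\Bigl[\mathbb E_J\sup_{g\in\mathcal G_r}\bigl(\langle\xi,g\rangle-\theta_r\|g\|^2\bigr)+\frac{24\theta_rD}{t_r}\Bigr]+2\sqrt{\frac DN}.$$
The right side does not depend on $(p,s)$, so it bounds $W_D$. By (6) and $t_r\le2N$, each bracket has expectation at most $A\sqrt{\Lambda D/N}$. Hence
$$\mathbb EW_D\le A\Lambda^{3/2}\sqrt{D/N}\le A\,\omega(D/N).$$

**Step 5: uniformity in $D$.** Changing one $\xi_i$ changes $W_D$ by at most $2/N$. Apply the bounded differences inequality and a union bound over the powers of two $D\le N$. With probability at least $1-e^{-u}$, all of them satisfy
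$$W_D\le A\,\omega(D/N)+\sqrt{2(u+\log N)/N}.$$
The term $\sqrt{2\log N/N}$ is absorbed by $A\,\omega(1/N)$. If $D(p)\le N/2$, use a power of two in $[D(p),2D(p)]$ and the concavity of $\omega$. If $D(p)>N/2$, the claim holds because its left side is at most $1$. $\blacksquare$

### C Proof of Proposition 3

We treat one source $k$ and average with the weights $\lambda_k$ at the end. We drop the superscript $(k)$ and write $\tau_k=\sum_{i,j}\gamma_{ij}\rho(x_i,z_j)$. Note that
$$\sum_i|a_i(h)-a_i(\pi)|=\|h-\pi\|_1.\tag{7}$$

**The proportions.** The marginal constraints give
$$\Bigl|\sum_ia_i(h)\psi_c(x_i)-\frac1m\sum_j\psi_c(z_j)\Bigr|\le B\tau_k.$$
Let $\hat P_{c'}$ be the empirical law of class $c'$ in this source. The first sum differs from $h_c$ by at most $\sum_{c'}|\int\psi_c\,d(\hat P_{c'}-P_{c'})|$, whose expectation is at most $CB/\sqrt{\kappa N_k}$. The second sum has mean $\pi_c$ and standard deviation at most $B/\sqrt m$. Since $C\le1/\kappa$, this proves (1).

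**Decomposition.** Because $\sum_i\gamma_{ij}=1/m$, the mean $\ell^1$ error of this source's votes is at most $U_k+V_k$, where
$$U_k=\sum_{i,j}\gamma_{ij}\|\eta(x_i)-\eta(z_j)\|_1,\qquad 
V_k=\sum_c\sum_j\Bigl|\sum_i\gamma_{ij}\bigl(\mathbf 1\{y_i=c\}-\eta_c(x_i)\bigr)\Bigr|.$$
Insert $\varphi(x_i)$ and $\varphi(z_j)$ in $U_k$ and use both marginals. The weighted empirical measure $\sum_ia_i(\pi)\delta_{x_i}$ has mean $P_T$. With (7), we get
$$\mathbb EU_k\le\ell\,\mathbb E\tau_k+2\int\|\eta-\varphi\|_1\,dP_T+2\,\mathbb E\|h-\pi\|_1.\tag{8}$$

**The label noise.** Since $\gamma$ is a scaling, $\gamma_{ij}=a_i(h)p_{ij}$ for some $p\in\mathcal P(e^{-\mathbf C/\varepsilon})$. Define
$$\xi_i^c=\kappa\,\frac{N_k\pi_{y_i}}{N_{k,y_i}}\bigl(\mathbf 1\{y_i=c\}-\eta_c(x_i)\bigr)\in[-1,1].$$
By (7),
$$V_k\le2\|h-\pi\|_1+\frac1\kappa\sum_c\frac1{N_k}\sum_j\Bigl|\sum_i\xi^c_ip_{ij}\Bigr|.\tag{9}$$
Let $A_0$ be the constant of Proposition 2, and put
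$$Z=\max_{c,\,\varepsilon'}\ \sup_{p'\in\mathcal P(e^{-\mathbf C/\varepsilon'})}\Bigl[\frac1{N_k}\sum_j\Bigl|\sum_i\xi_i^cp'_{ij}\Bigr|-A_0\,\omega\Bigl(\frac{D(p')}{N_k}\Bigr)\Bigr]_+,$$
where $\varepsilon'$ ranges over the allowed values.

Consider an auxiliary model in which the pairs $(x_i,y_i)$ are i.i.d., with label probabilities $N_{k,c}/N_k$ and class distributions $P_c$. The numbers $N_{k,c}$ in the definition of $\xi^c_i$ stay fixed. For every bounded measurable $g$,
$$\mathbb E[\xi_i^cg(x_i)]=\kappa\Bigl(\pi_c\int g\,dP_c-\int\eta_cg\,dP_T\Bigr)=0.$$
Given all source and target points, the variables $\xi_1^c,\dots,\xi_{N_k}^c$ are therefore independent and centered, and $\mathbf C$ is fixed. In this model Proposition 2 gives
$$\mathbb P\bigl(Z>\sqrt{2u/N_k}\bigr)\le CN_ke^{-u}.$$

The variable $Z$ is invariant under permutations of the source sample. Its true law is thus its auxiliary law conditioned on the label counts being $(N_{k,c})_c$. These counts are the mode of the multinomial distribution, so they have probability at least $(N_k+1)^{-C}$. In the true model the tail is consequently at most $CN_k(N_k+1)^Ce^{-u}$. Integrating,
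$$\mathbb EZ\le A\sqrt{\log N_k/N_k}\le A\,\omega(1/N_k).$$

If $h_c\ge\pi_c/2$ for all $c$, then $a_i(h)\ge\kappa/(2N_k)$, and
$$\operatorname{df}(\gamma)=m\sum_{i,j}a_i(h)p_{ij}^2\ge\frac\kappa2D(p).$$
Otherwise $\|h-\pi\|_1\ge\kappa$, and $V_k\le2\le2\|h-\pi\|_1/\kappa$. In both cases, (9) and the concavity of $\omega$ give
$$V_k\le A\bigl(\omega(\operatorname{df}(\gamma)/N_k)+Z+\|h-\pi\|_1\bigr).$$
Combine this with (8) and (1), and use $N_k^{-1/2}\le\omega(1/N_k)\le\omega(\operatorname{df}(\gamma)/N_k)$. This proves (2). $\blacksquare$

### D Proof of Proposition 4

Let $T=\sum_k\lambda_k\langle\gamma^{(k)},\mathbf C^{(k)}\rangle$, so that $\tau\le T^{1/q}$. Put $n=\min(m,N)$, and write $I(\gamma)=\mathrm{KL}(\gamma\,|\,a\otimes b)\ge0$ for $\gamma\in\Pi(a,b)$. For $\gamma\in\Pi(a^{(k)}(h),b)$,
$$\sum_{i,j}\gamma_{ij}\log\gamma_{ij}=I(\gamma)+\sum_ch_c\log\frac{h_cN_k}{N_{k,c}}-\log(mN_k).$$
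The sum over $c$ lies in $[0,\log(1/\kappa)]$. Optimality in (3) therefore gives, for any $\tilde\gamma^{(k)}\in\Pi(a^{(k)}(\pi),b)$,
$$T\le\sum_k\lambda_k\bigl(\langle\tilde\gamma^{(k)},\mathbf C^{(k)}\rangle+\varepsilon I(\tilde\gamma^{(k)})\bigr)+\varepsilon\log(1/\kappa).\tag{10}$$

We use the block approximation of Carlier et al. (2017). Regard $a=a^{(k)}(\pi)$ and $b$ as measures on $\Omega$. Take a Borel partition $E_1,\dots,E_M$ and a coupling $\Gamma$ of the cell masses. Set
$$\tilde\gamma_{ij}=\Gamma_{rs}\frac{a_ib_j}{a(E_r)b(E_s)}\qquad(x_i\in E_r,\ z_j\in E_s).\tag{11}$$
Then $\tilde\gamma\in\Pi(a,b)$ and $I(\tilde\gamma)=I(\Gamma)\le\log M$.

Choose $\Gamma$ with maximal diagonal. Its off-diagonal mass is $\frac12\sum_r|a(E_r)-b(E_r)|$. By Cauchy–Schwarz, this has expectation at most $\sqrt{M/(\kappa n)}$. If every cell except $E_M$ has diameter at most $\delta\le1$, we obtain
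$$\mathbb ET\le\delta+P_T(E_M)+\sqrt{M/(\kappa n)}+\varepsilon\log(M/\kappa).\tag{12}$$

By separability, for each $\delta$ there is such a partition with $P_T(E_M)\le\delta$. Hence $\mathbb ET\to0$ and $\mathbb E\tau\to0$, and (1) gives $\mathbb E\|h-\pi\|_1\to0$.

Bounded Lipschitz functions are dense in $L^1(P_T)$. After projecting onto $\Delta_C$, we can make $\int\|\eta-\varphi\|_1\,dP_T$ arbitrarily small with a Lipschitz $\varphi$. Thus (8) gives $\sum_k\lambda_k\mathbb EU_k\to0$.

(a) The accuracy of the randomized rule is $\mathbb E\sum_k\lambda_k\sum_{i,j}\gamma^{(k)}_{ij}\eta_{y_i^{(k)}}(z_j)$. Replace $z_j$ by $x_i^{(k)}$, and then $h$ by $\pi$. This changes the value by at most $\sum_k\lambda_k\mathbb EU_k+\mathbb E\|h-\pi\|_1$, which tends to zero. The result is
$$\sum_c\pi_c\int\eta_c\,dP_c=\int\|\eta\|_2^2\,dP_T.$$
Finally, $1-\|\eta\|_2^2\le2(1-\max_c\eta_c)$.

(b) Jensen's inequality for $\omega$ gives $\mathbb ES\to0$. Apply (2) with a fixed $\varphi$, and then let $\varphi$ approach $\eta$. The three sufficient conditions follow from Proposition 1.

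(c) For large $N$, the grid contains a value in $[3/\log N,6/\log N]$. At this value $\mathbb ES\to0$, and the selected value has no larger $S$. Conclude by (2) as in (b). $\blacksquare$

### E Proof of Proposition 5

In all three settings, Proposition 1 gives $\operatorname{df}(\gamma^{(k)})\le A\delta^{-d}=An\delta^2$. In (c) we apply it to the observed source points, whose diameter is at most $H$. The second part of $S$ is thus at most $A\delta\log^{3/2}n$. By (2) with $\varphi=\eta$, it remains to prove that $\mathbb E\tau\le A\delta\log n$.

(a) Use (12) with $\mathcal N(\delta)$ cells and an additional empty cell $E_M$.

(b) For a law $P$ on a set of diameter at most one in $\mathbb R^d$, Fournier and Guillin (2015, Theorem 1) give
$$\mathbb EW_2^2(\hat P_n,P)\le A_d\begin{cases}n^{-1/2},&d<4,\\ n^{-1/2}\log(1+n),&d=4,\\ n^{-2/d},&d>4.\end{cases}$$
For $d\ge2$ this is at most $A\delta^2$. The joint convexity of $W_2^2$ and the triangle inequality yield $\mathbb EW_2^2(a^{(k)}(\pi),b)\le A\delta^2$.

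Take a partition into $M\le A\delta^{-d}$ cells of diameter at most $\delta$. In (11), let $\Gamma$ be induced by an optimal coupling for $W_2$. Then $\langle\tilde\gamma,\rho^2\rangle\le2W_2^2(a^{(k)}(\pi),b)+8\delta^2$. By (10), $\mathbb ET\le A\delta^2\log n$, which suffices.

(c) Up to a function of $x$ and a function of $z$, the cost equals
$$\beta_k(x,z)=2\bigl(\phi_k(z)-\phi_k(x)-\nabla\phi_k(x)\cdot(z-x)\bigr).$$
This lies between $H^{-1}|x-z|^2$ and $H|x-z|^2$. The marginals are fixed, so $\gamma^{(k)}$ minimizes $\langle\gamma,\beta_k\rangle+\varepsilon I(\gamma)$. Comparing with the coupling $\tilde\gamma^{(k)}$ from (b),
$$H^{-1}\langle\gamma^{(k)},\rho^2\rangle\le H\langle\tilde\gamma^{(k)},\rho^2\rangle+\varepsilon\log M.$$
Again $\mathbb E\tau\le A\delta\sqrt{\log n}$.

Finally, $1/N\le\delta^q\le1$, so the grid of the self-tuned rule meets $[\delta^q,2\delta^q]$. The selected value has no larger $S$, and (2) applies. $\blacksquare$

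### F Proof of Proposition 6

We adapt the usual hypercube construction (see Audibert and Tsybakov, 2007) so that $\pi$ and $P_T$ stay fixed. Put $\bar N=\sum_kN_k$, $G=\lceil\bar N^{d/(d+2)}\rceil$ and $\delta=\alpha\bar N^{-1/(d+2)}$.

Let $w_1,w_2$ be opposite corners of the cube. For a small $\alpha=\alpha(d)\le1/6$, there are $2G$ points $x_u^\pm$, $u\le G$, at mutual distances at least $\delta$ and at distance at least $1/4$ from both corners. Let $P_T$ give mass $1/4$ to each $w_c$ and mass $1/(4G)$ to each $x_u^\pm$. For $\sigma\in\{-1,1\}^G$, set
$$\eta_1(w_1)=1,\qquad\eta_1(w_2)=0,\qquad\eta_1(x_u^\pm)=\tfrac12\pm\sigma_u\delta,$$
with $\eta_2=1-\eta_1$ and $P_c=2\eta_cP_T$. Then $\pi=(\frac12,\frac12)$, and $\eta_1$ extends to a $4$-Lipschitz function with values in $[0,1]$. We may take $\psi_c=2(1-4|\cdot-w_c|)_+$.

Draw $\sigma$ uniformly. The target points are independent of it. Flipping $\sigma_u$ changes the law of the source data by a Kullback–Leibler divergence of at most $16\bar N\delta^2/G\le1/2$. By Pinsker's inequality, any guess of $\sigma_u$ is wrong with probability at least $1/4$.

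A prediction at $x_u^\pm$ is such a guess, and a wrong one has excess risk $2\delta$. These points have total mass $1/2$, so the excess risk averaged over $\sigma$ is at least $\delta/4$. $\blacksquare$

### G Proof of Proposition 7

**Construction.** Let $r=10^{-3}$. Choose a multiple $d$ of $10^3$ so large that
$$r^2\sqrt{2d}\ge2,\qquad 384\sqrt{10^3/d}\le10^{-3}.$$
Let $\mu$ be the law of $\sum_{s\ge0}r^sX_s$, where the digits $X_s$ are i.i.d. uniform on $\{e_i,2e_i:i\le d\}\subset\mathbb R^d$. Put $w=-e_1$ and
$$P_1=\mu,\qquad P_2=\tfrac12(\mu+\delta_w),\qquad\pi=(\tfrac14,\tfrac34).$$
Then $P_T=\frac58\mu+\frac38\delta_w$. The posterior is $(\frac25,\frac35)$ on the support of $\mu$ and $(0,1)$ at $w$, so it is Lipschitz. The support of $\mu$ has diameter at most $3$, and that of $P_T$ at most $4$. Rescaling to diameter one does not affect the solution for $\varepsilon=0$, so we keep the present scale.

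A *cluster* of level $t$ is the set of points with given digits $X_0,\dots,X_{t-1}$. For $t\ge1$ we also count $\{w\}$ as a cluster. Clusters of level $t\ge1$ have diameter at most $3r^t$ and mutual distances at least $r^{t-1}/2$.

Fix a large $t$. Each cluster of level $t$ other than $\{w\}$ splits into $d$ *cells* $E$, defined by $X_t\in\{e_i,2e_i\}$. The *outer half* $O_E$ of a cell is the part where $X_t=2e_i$. There are $G=d(2d)^t$ cells.

Every source has $10^6G$ points of class 1 and $G/10^3$ points of class 2. The target has $m=10^6G$ points. Assumptions (A1) and (A2) hold with constants independent of $t$.

**Step 1: little mass moves between clusters.** Let $\chi_k$ be the mass that $\gamma^{(k)}$ moves between different clusters of level $t$. Put $\chi=\sum_k\lambda_k\chi_k$, so that $\chi\le4r^{2-2t}T$.

To bound $T$, use a competitor with $h=\pi$. It matches as much mass as possible within clusters of level $t$, then within those of level $t-1$, and so on. The mass left unmatched at level $s$ is at most the $\ell^1$ distance between the cluster masses at that level. By Cauchy–Schwarz, its expectation is at most $3\sqrt{10^3(2d)^s/G}$. Mass matched at level $s-1$ travels at most $4r^{s-1}$. Therefore
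$$\mathbb ET\le9r^{2t}+48\sum_{s=1}^tr^{2s-2}\sqrt{\frac{10^3(2d)^s}G}\le9r^{2t}+96\,r^{2t-2}\sqrt{\frac{10^3}d}.$$
It follows that $\mathbb E\chi\le36r^2+10^{-3}\le0.002$. Also $\mathbb ET\to0$ as $t\to\infty$, so (1) gives $\mathbb E|h_1-\frac14|\to0$, uniformly in $K$ and $\lambda$.

**Step 2: outer halves are served first.** Each $\gamma=\gamma^{(k)}$ is optimal for its marginals $a,b$. Any two pairs in its support thus satisfy
$$(x-x')\cdot(z-z')\ge0.\tag{13}$$
Let $E$ be the $i$-th cell of a cluster. Suppose that four points of this cluster form two pairs in the support, with
$$x\notin E,\quad z\in O_E,\qquad x'\in E,\quad z'\notin O_E.$$
Denote their digits at position $t$ by bars. We have $\bar x\cdot\bar z=0$ and $\bar x\cdot\bar z'\ge0$. We also have $\bar x'\in\{e_i,2e_i\}$ and $e_i\cdot(\bar z-\bar z')\ge1$. Hence
$$(\bar x-\bar x')\cdot(\bar z-\bar z')\le-1.$$
After division by $r^{2t}$, the later digits change the product in (13) by at most $18r+9r^2<1$. This contradicts (13).

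So either $O_E$ receives nothing from the other cells of its cluster, or $E$ sends nothing within its cluster except to $O_E$. In both cases $\gamma(E\times O_E)$ is at least $\min(a(E),b(O_E))$, minus the mass exchanged between $E$ and other clusters. Summing over cells,
$$\sum_E\gamma(E\times O_E)\ge\sum_E\min\bigl(a(E),b(O_E)\bigr)-2\chi_k.\tag{14}$$

**Step 3: this mass belongs mostly to class 1.** We have $a(E)\ge h_1\hat P_1(E)$. The variables $\hat P_1(E)$ and $b(O_E)$ have means $1/G$ and $5/(16G)$. For each of the two families, the expected sum of absolute deviations is at most $\sqrt{G/m}=10^{-3}$. Since $\frac14\le\frac5{16}$,
$$\mathbb E\sum_E\min\bigl(a(E),b(O_E)\bigr)\ge\tfrac14-0.002-\mathbb E|h_1-\tfrac14|.$$
A cell contains a class-2 point of source $k$ with probability at most $10^{-3}$, independently of the target. Such cells contribute at most $10^{-3}$ in expectation to the left side of (14). In every other cell, all source mass belongs to class 1.

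Let $\Theta=\frac1m\sum_{j:\,z_j\text{ outer}}L_{1j}$. Averaging over $k$, we obtain for all large $t$
$$\mathbb E\Theta\ge\tfrac14-0.003-2\,\mathbb E\chi-\mathbb E|h_1-\tfrac14|\ge0.24.$$

**Step 4: the risk.** Let $f$ be the fraction of target points that lie in an outer half and have $L_{1j}>1/2$. Outer points have expected frequency $5/16$, so $\mathbb E\Theta\le\frac5{32}+\frac12\mathbb Ef$. Hence $\mathbb Ef\ge0.1675$. Each of these points is assigned to class 1, at an excess risk of $\frac35-\frac25$. Thus
$$\mathcal R\ge0.0335>1/30$$
for all large $t$, whatever $K$ and $\lambda$ are.

The pooled source has at least $Km$ points and the same class frequencies. If $K\to\infty$ along the sequence, Proposition 4(b) applies to it with $\varepsilon=0$, and $\mathcal R\to0$. $\blacksquare$
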